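\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EM}{\mathbb{E}_M}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Holding Out a Direction Instead of a Sample]{Holding Out a Direction Instead of a Sample: Machine Learning Inference on Heterogeneous Treatment Effects without Loss of Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generic machine learning inference on heterogeneous effects trains a proxy on one sample and evaluates it on another. The inference is valid for any learner, conditionally on everything the learner saw, and a loss of power is usually accepted in exchange. We show that this guarantee does not require the loss. We give the learner almost the whole sample, after thinning it with secret weights that hide a few moments. Estimates of these moments remain asymptotically normal conditionally on the learner's data, for any learner and any number of covariates. Holding out a direction in this way is fully efficient. In a Gaussian experiment of any dimension, and at every significance level, every admissible test of homogeneity is exactly a conditional $z$-test for one learned proxy, computed from the same sample. In non-Gaussian experiments with covariates of unrestricted dimension, such tests attain the weighted average power envelope against contiguous mixtures of small effects, up to an arbitrarily small fraction of the sample. We also find the exact cost of an ordinary split: at every level up to one half, doubling the sample suffices to dominate the whole power function of any test, and no smaller factor does.
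\end{abstract}

\maketitle

\section{Introduction}

Researchers who run randomized experiments increasingly use machine learning (ML) to find out who responds to treatment. The approach of \citet{CDDF}, henceforth CDDF, has become the standard way to attach inference to such a search. An auxiliary sample is used to build a proxy for the conditional average treatment effect (CATE). A main sample is then used to estimate features such as the best linear predictor (BLP) of the CATE given the proxy, or the sorted group average treatment effects (GATES). Conditionally on the auxiliary sample, the estimates are approximately normal. It does not matter how the proxy was found or whether it is consistent for anything.

The drawback is that each observation does only one job. CDDF advise researchers to plan for larger samples, and they report a parametric example in which splitting amounts to losing about half of the data. They also leave open whether the loss is real, since they know of no equally agnostic method that avoids splitting. In his comment on their paper, \citet{Wager} asks what the best attainable performance is and which methods achieve it.

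This paper shows that the loss comes from the shape of the hold-out set. A learner needs information about many directions in the space of CATE functions. The evaluation needs information about only one, the direction of the proxy. An ordinary split withholds the same share of information in every direction. We let the learner decide, as it goes, which direction is withheld from it. We obtain four results.

First, a direction can be withheld without a model for the outcomes (Theorems \ref{thm:mask} and \ref{thm:features}). We discard a vanishing fraction of the auxiliary sample, using secret probabilities that depend on a chosen moment. The weights are disclosed after training. The corrected sample moment is then normal conditionally on the training data, as if it came from a fresh sample of the same size. This gives BLP and GATES estimators with the conditional guarantee of CDDF. For a given proxy, their asymptotic variance never exceeds that of the main-sample estimator. When the learner is stable, it equals the variance obtained from the whole sample with a pre-specified proxy.

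Second, and this is our main result, holding out one direction loses nothing against any competing test (Theorem \ref{thm:lossless}). In the Gaussian experiment, take any test of homogeneity, however it uses the data. There is a learner whose held-out $z$-test, computed from the same sample, has exact conditional level and at least the same power at every alternative. If the competitor is admissible, the two tests reach the same decision with probability one. No stability is assumed.

Third, the ordinary split costs exactly a factor of two in sample size (Theorem \ref{thm:two}). This holds at every fixed level $\alpha\le 1/2$ and in terms of the entire power function. The loss that CDDF report in their example is therefore the worst case, provided the learner is chosen well.

Fourth, the efficiency of directional hold-out extends to non-Gaussian experiments in which there may be more strata than observations (Theorem \ref{thm:envelope}).

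Validity holds for every learner, subject to moment conditions. The optimality results say that a suitable learner exists. That learner depends on the competing test or on the weights placed on alternatives, as it must when no test is uniformly most powerful.

Section \ref{sec:approach} sets up the model and reviews related work. Section \ref{sec:mask} develops the inference method. Sections \ref{sec:gauss} and \ref{sec:envelope} study power, and Section \ref{sec:conclusion} concludes. The Appendix contains all proofs.

\section{Our Approach}\label{sec:approach}

\subsection{Model and Key Features}
We observe $N$ independent copies of $W=(Y,D,Z)$ with law $P$. The outcome $Y$ is bounded and the covariates $Z$ take values in an arbitrary space. The binary treatment $D$ is randomly assigned with known probability $p(Z)$, bounded away from zero and one. Let $H=(D-p(Z))/[p(Z)(1-p(Z))]$. For any bounded baseline proxy $B$, the CATE is
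\[
s_0(Z)=\Ep[\tilde Y\mid Z],\qquad \tilde Y:=H(Y-B(Z)).
\]
For a proxy $S$, the BLP slope is $\Cov(S,s_0)/\Var(S)$, and the GATES are the averages of $s_0$ over groups defined by $S$. Homogeneity is the hypothesis that $s_0$ is constant. It implies $\Cov(S,s_0)=0$ for every $S$.

We write $Pf$ for $\int f\,dP$, $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Moments of learned functions treat those functions as fixed. Laws, covariate spaces and learners may change with $N$, so all limits hold uniformly over classes on which the stated conditions hold uniformly.

\subsection{The Guarantee to Be Kept}
We distinguish a \emph{learner}, who chooses the proxy, from a \emph{custodian}, who holds the data and follows a fixed protocol. The custodian can be a piece of software. The \emph{transcript} $\T$ consists of everything the learner has seen, including its own random seeds. For a target $\theta$ determined by $\T$ and $P$, we require
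\begin{equation}\label{eq:guarantee}
\sup_z\big|\Pr\{\hat\sigma^{-1}(\hat\theta-\theta)\le z\mid \T\}-\Phi(z)\big|\to_P0 .
\end{equation}
This is the single-split guarantee of CDDF, whose transcript is the auxiliary sample. It allows the ML method, the groups and the decision to report to depend on $\T$ in any way.

\subsection{Relationship to the Literature}
The cost of data splitting was studied in normal means problems by \citet{Moran} and \citet{Cox}. \citet{FST} and \citet{Jacobovic} give conditions under which split tests are inadmissible. \citet{KR} find a loss of $\sqrt2$ in signal-to-noise ratio for split versions of quadratic statistics, and \citet{CLK} study the power of masking methods in a normal means model. Our comparisons cover all tests and all alternatives.

Several methods recover efficiency by reusing observations. \citet{Fava25} proves a central limit theorem for repeated cross-fitting when the learner converges to a limit, and \citet{Fava26} treats nonregular cases through a locality condition. Cross-fitted heterogeneity statistics can also have non-normal limits \citep{HeYan}. Sequential validation \citep{LvdL,Wager} is valid for any learner, and we borrow its fold-by-fold structure. Any test can also be embedded in a sequential test without loss of power \citep{KvM}. In these sequential methods the learner sees the evidence as it accumulates, so validity is unconditional and \eqref{eq:guarantee} does not hold.

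Dividing information by randomization is the idea behind \citet{TT}, \citet{RY} and the data fission of \citet{Leiner}. Those methods use a model for the noise, or let selection depend on the data only through specified statistics. Our learner sees individual observations from an unknown law. Interactive masking appears in \citet{LF}, and the secret weights resemble the hidden offsets of blind analysis in physics \citep{KleinRoodman}.

The proof of Theorem \ref{thm:lossless} uses a needle decomposition in the sense of \citet{LS}, built by the stochastic localization of \citet{Eldan}. The device of localizing only in directions that preserve a given quantity is taken from \citet{Klartag} and \citet{EKZ}. We give a short self-contained version and use it as a hold-out design.

\section{Inference with a Masked Auxiliary Sample}\label{sec:mask}

\subsection{Hiding a Moment from the Learner}
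Fix a number of folds $J$, a fold size $n$, a bound $\kappa$ and a radius $r$.

\begin{algorithm}[\textbf{Masked Folds}]\label{alg:mask}
The learner may first receive a pilot sample. Then, for $j=1,\dots,J$:
\begin{enumerate}
\item The learner submits a \emph{mask}, a vector-valued function $\psi_j(W)$ with $|\psi_j|\le\kappa$.
\item The custodian draws a secret \emph{key} $\lambda_j$ uniformly from the ball of radius $r$. It goes through unused observations and accepts each with probability
\[
\exp\{(\lambda_j'\psi_j(W)-r\kappa)/\sqrt n\},
\]
until $n$ have been accepted.
\item The learner receives the $n$ accepted observations and nothing else.
\end{enumerate}
Let $\bar\psi_j$ and $\hat V_j$ be the sample mean and covariance matrix of $\psi_j$ in the accepted fold. The custodian estimates $\mu_j:=P\psi_j$ by
\[
\hat\mu_j:=\bar\psi_j-\hat V_j\lambda_j/\sqrt n .
\]
\end{algorithm}

We impose the following regularity condition.
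\begin{itemize}
\item[(M1)] $J$ and the dimensions of the masks are fixed, $r\to\infty$, and $r^3\kappa/\sqrt n\to0$. With probability approaching one, the eigenvalues of each $V_j:=\Var_P\psi_j$ lie in a fixed interval $[c,C]\subset(0,\infty)$.
\end{itemize}

The expected number of observations discarded in a fold is at most $n(e^{2r\kappa/\sqrt n}-1)=O(r\kappa\sqrt n)$. With bounded masks and $r=\log n$, this is $O(\sqrt n\log n)$. By Markov's inequality, a fixed allotment of $(1+o(1))n$ observations per fold runs out with probability $o(1)$, uniformly in $P$. We ignore this event from now on.

\begin{theorem}[Masked Moments Are Held Out]\label{thm:mask}
Under (M1), for any learner, the total variation distance between the conditional law of
\[
\big(\sqrt n\,\hat V_j^{-1/2}(\hat\mu_j-\mu_j)\big)_{j=1}^J
\]
given $\T$ and the standard normal law converges to zero in probability.
\end{theorem}

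The reason is that an accepted fold is a sample from an exponential family indexed by the key, and $\bar\psi_j$ is sufficient for the key. Even a learner who knew $P$ would see only the sum of the sampling error and a much larger unknown shift. That sum says almost nothing about the sampling error.

\subsection{Inference on BLP and GATES}
The final proxy need not be one whose moments were masked. To cover an arbitrary proxy, we keep an ordinary main sample $M$ of size $m$, which can be any fixed fraction of the data. Let $\theta$ be a scalar feature of the final proxy, $\hat\theta_M$ its usual main-sample estimator, and $\EM$ the average over $M$. Stack the masks and the estimates into $\psi$ and $\hat\mu$.

\begin{itemize}
\item[(M2)] The ratio $m/n$ is bounded away from zero and infinity, and $\hat\theta_M-\theta=\EM\chi+o_P(m^{-1/2})$. The function $\chi$ is determined by $\T$ and $P$. It satisfies $P\chi=0$, $P\chi^2\ge c$ and $P\chi^4\le C$ with probability approaching one. The covariance matrix of $(\chi,\psi)$ is consistently estimated.
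\end{itemize}

The main sample is independent of $\T$, so (M2) is the usual requirement on least squares estimators in an ordinary split. Let $\sigma^2$ be the minimum over $\gamma=(\gamma_1',\dots,\gamma_J')'$ of
\begin{equation}\label{eq:var}
\frac{\Var_P(\chi-\gamma'\psi)}{m}+\sum_{j=1}^J\frac{\gamma_j'V_j\gamma_j}{n}.
\end{equation}
Let $\hat\gamma$ and $\hat\sigma^2$ be the minimizer and the minimum when the covariances are replaced by their estimates. We use the regression estimator
\[
\hat\theta:=\hat\theta_M-\hat\gamma'(\EM\psi-\hat\mu).
\]

\begin{theorem}[Conditional Inference on Key Features]\label{thm:features}
Under (M1) and (M2), the guarantee \eqref{eq:guarantee} holds for any learner. Moreover,
\[
\frac{P\chi^2}{m+Jn}\le\sigma^2\le\frac{P\chi^2}{m}.
\]
Let $\rho_j^2$ be the population $R^2$ in the regression of $\chi$ on $\psi_j$ and a constant. If every $\rho_j^2\to_P1$, the lower bound is attained up to a factor $1+o_P(1)$. If $J=1$, then
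\[
\sigma^2=\frac{P\chi^2}{m}\Big(1-\rho_1^2\,\frac{n}{n+m}\Big).
\]
\end{theorem}

\begin{remark}[A Simple Implementation]
Train the ML method on a pilot sample of size $o(N)$, and use the estimated influence function for the pilot proxy as a single mask. Then retrain on the masked fold. Suppose that on ordinary samples both influence functions converge in $L^2(P)$ to the same nondegenerate limit. The proxy need not converge to $s_0$. By \eqref{eq:cgf} below, the likelihood ratio of a masked fold to an ordinary one has second moment $e^{O(r^2)}$. The convergence therefore survives masking when $r$ grows slowly enough, and $N\sigma^2/P\chi^2\to_P1$. The learner can receive, say, 99\% of the data while the standard error is that of the full sample. If the learner is unstable, the interval is wider and remains valid.
\end{remark}

Stability is least plausible when heterogeneity is barely detectable, which is when power matters most. The next two sections do not assume it.

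\section{Exact Power Comparisons in the Gaussian Experiment}\label{sec:gauss}

Consider $d+1$ strata of equal size, with half of each stratum treated and with normal errors of known variance. The standardized orthonormal contrasts of the estimated stratum effects form a vector
\[
X\sim N(\eta,I_d),
\]
where $\eta$ represents a constant multiple of $\sqrt N(s_0-\Ep s_0)$. Homogeneity is the hypothesis $\eta=0$. A centered proxy $S$ is a vector $v$, and $v'\eta$ is proportional to $\Cov(S,s_0)$. A test is a measurable map $\varphi:\mathbb R^d\to[0,1]$. The dimension $d$ is arbitrary.

\subsection{Directional Hold-Out}
Suppose the learner can query linear combinations of $X$, one after another, and receives each with added normal noise whose variance it chooses. Given the answers, $X$ is normal. If the learner continues until only one direction is left, we arrive at the following structure.

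\begin{definition}[Directional Hold-Out]\label{def:dir}
A directional hold-out is a law for a pair $R=(x,v)\in\mathbb R^d\times\mathbb R^d$, with $|v|\le1$, such that
\[
x+vT\sim N(0,I_d)\quad\text{when $T\sim N(0,1)$ is independent of $R$.}
\]
Given data $X$, the custodian draws $(R,T)$ from its conditional law given $x+vT=X$, reports $R$ to the learner, and keeps $T$. A directional test of level $\alpha$ rejects when $T\notin[a,b]$, where the extended real numbers $a,b$ depend on $R$ and satisfy $\Phi(b)-\Phi(a)=1-\alpha$.
\end{definition}

Under $\eta$, the joint law of $(R,T)$ is its null law multiplied by $\exp\{\eta'(x+vT)-|\eta|^2/2\}$. Hence
\begin{equation}\label{eq:exact}
T\mid R\sim N(v'\eta,1)\qquad\text{for every }\eta .
\end{equation}
Thus $v$ is the learned proxy, and $[T-b,\,T-a]$ is an exact conditional confidence interval for $v'\eta$. A directional test rejects when this interval excludes zero. Multiplying by a known scale gives the interval for the BLP slope.

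\begin{theorem}[Directional Hold-Out Loses No Power]\label{thm:lossless}
Let $d\ge1$ and $\alpha\in(0,1)$, and let $\varphi$ be any test with $\Ep_0\varphi(X)\le\alpha$. There is a directional test of level $\alpha$, based on the same $X$, such that
\[
\Pr_\eta(T\notin[a,b])\ge\Ep_\eta\varphi(X)\qquad\text{for every }\eta\in\mathbb R^d .
\]
If $\varphi$ has size $\alpha$ and rejects exactly outside a convex set, the two tests can be taken to agree almost surely.
\end{theorem}

Admissible tests have convex acceptance regions, up to null sets \citep{Birnbaum,MT}. So every admissible test of size $\alpha$ is a held-out BLP test. The same is true of the chi-squared test, the maximum over any collection of subgroup contrasts, and every test that maximizes weighted average power.

The learner in the proof follows one rule. It computes the null probability that $\varphi$ rejects given the answers so far, and it never looks in the direction in which that probability changes. The probability stays at $\alpha$ while all other directions are used up. The exact hold-out is a weak limit of finite query sequences of this kind. The final length $|v|$ is random, so the theorem concerns power and does not fix the width of the interval for the slope.

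\subsection{The Cost of an Ordinary Split}
An ordinary split with sample sizes $(f_AN,f_MN)$ observes independent vectors $X_A\sim N(\sqrt{f_A}\,\eta,I_d)$ and $X_M\sim N(\sqrt{f_M}\,\eta,I_d)$. A possibly randomized learner maps $X_A$ to a unit vector $u$, and the test rejects when $u'X_M>z_\alpha$. This is the one-sided single-split BLP test of CDDF.

\begin{theorem}[Ordinary Splitting Costs Exactly a Factor of Two]\label{thm:two}
Let $\alpha\in(0,1/2]$.

(i) For every $d$ and every level-$\alpha$ test $\varphi$ based on $N$ observations, there is a learner whose split test with sample sizes $(N,N)$ has power at least $\Ep_\eta\varphi(X)$ at every $\eta$.

(ii) For every $\beta\in(\alpha,1)$ and $\varepsilon\in(0,1)$, there are a dimension and a finite set of alternatives with the following property. Some level-$\alpha$ test based on $N$ observations has power at least $\beta$ on the set, and every split test with that power uses at least $(2-\varepsilon)N$ observations, whatever its learner and split ratio.
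\end{theorem}

\begin{remark}[Where the Loss Comes From]
The set in (ii) contains one pre-specified contrast and many exploratory subgroups. The first needs $N$ observations for evaluation and none for learning. The second needs $N$ for learning and almost none for evaluation. An ordinary split must pay for both. By Theorem \ref{thm:lossless}, a directional hold-out handles both with $N$ observations.
\end{remark}

\section{Attaining the Power Envelope in High-Dimensional Experiments}\label{sec:envelope}

We return to the model of Section \ref{sec:approach}. When there are more strata than observations, the stratum means are far from normal and Theorem \ref{thm:lossless} does not apply directly. We use masking to reduce the problem to a Gaussian experiment of fixed dimension.

\begin{algorithm}[\textbf{Directional BLP Test}]\label{alg:test}
\leavevmode
\begin{enumerate}
\item Run Algorithm \ref{alg:mask}. Before fold $j$ the learner submits a proxy $S_j$, and the mask is
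\[
\psi_j(W)=(S_j(Z)-\bar S_j)(\tilde Y-\bar Y_j).
\]
Here $\bar S_j$ and $\bar Y_j$ are the averages of $S_j$ and $\tilde Y$ over $\lceil N^{3/4}\rceil$ fresh observations, which join the transcript.
\item The custodian forms $X\in\mathbb R^J$, with $X_j=\sqrt n\,\hat V_j^{-1/2}\hat\mu_j$.
\item Using $\T$, the learner selects a directional test of level $\alpha$, which the custodian applies to $X$. The final proxy is $S=\sum_jv_j\hat V_j^{-1/2}S_j$.
\end{enumerate}
\end{algorithm}

To define the power envelope, let $P_0$ be any law with a constant CATE $\tau$. Let $U=Y-\Ep_0[Y\mid D,Z]$ and $\omega(Z)=\Ep_0[H^2U^2\mid Z]$. For a small function $s$, define $P_s$ by
\[
\frac{dP_s}{dP_0}=1+g_s,\qquad g_s:=\frac{s(Z)}{\omega(Z)}\,HU .
\]
Under $P_s$ the law of $(D,Z)$ is unchanged and the CATE is $\tau+s$. We normalize $\Ep_0[s/\omega]=0$, which makes $g_s$ orthogonal to a change in $\tau$. Let $\Pi$ be a probability distribution over such functions, and let
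\[
L_i=\int\prod_{l\le i}\{1+g_s(W_l)\}\,d\Pi(s).
\]
Write $\pi(i)$ for the $\Pi$-average power of the level-$\alpha$ Neyman--Pearson test based on $L_i$. No level-$\alpha$ test of homogeneity with $i$ observations has higher average power, even if it is told $P_0$. Both $P_0$ and $\Pi$ may change with $N$.

\begin{itemize}
\item[(M3)] The function $\omega$ is bounded away from zero. There is a sequence $\delta\to0$ with $\sup_z|s(z)|\le\delta$ for $\Pi$-almost every $s$. The sequence $L_N$ is uniformly integrable under $P_0$.
\end{itemize}

The last requirement is contiguity of the mixture. The individual alternatives need not be local, and no sparsity or smoothness is assumed. For example, take $d$ equally likely pairs of strata, with effects $\tau\pm\delta$ in random order within each pair. Let $\omega$ be constant, $N\delta^2\asymp\sqrt d$ and $d=o(N^2)$. Then $\Ep_0L_N^2\le\exp\{N^2\delta^4/(2\omega^2d)\}$ is bounded, so (M3) holds, although $d$ may be much larger than $N$.

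\begin{theorem}[Agnostic Validity and Optimal Power]\label{thm:envelope}
Let $\alpha\in(0,1)$.

(i) For any law $P$ and any learner satisfying (M1) and $\Var_PS_j=O_P(1)$, the conditional law of $T-\sqrt n\Cov(S,s_0)$ given $(\T,R)$ converges in probability to $N(0,1)$. In particular, the conditional rejection probability of Algorithm \ref{alg:test} converges in probability to $\alpha$ under homogeneity.

(ii) Suppose (M3) holds. For every $\varepsilon>0$ there are a fixed $J$, tuning sequences and a learner such that Algorithm \ref{alg:test} uses at most $N$ observations, satisfies the conditions in (i) under $P_0$ and uniformly under the $P_s$, and has
\[
\int\Pr_s(\text{reject})\,d\Pi(s)\ \ge\ \pi(\lfloor(1-\varepsilon)N\rfloor)-\varepsilon-o(1).
\]
\end{theorem}

The learner in (ii) submits weighted posterior means of $s/\omega$. It uses $P_0$ and $\Pi$ as a working model. If that model is wrong, part (i) still gives valid conditional inference. If it is right, no test does appreciably better. In this sense agnostic conditional validity has no cost in power.

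\section{Conclusion and Extensions}\label{sec:conclusion}

An ordinary split can cost half of the sample, and with a well-chosen learner it costs no more in the Gaussian experiment. The cost is not a consequence of agnosticism or of conditioning on the learner's data. Both can be kept at full power by withholding a direction that the learner chooses adaptively.

Several questions remain. We have not shown that the optimal learners can be computed quickly. We have not studied the finite-sample choice of $r$, and in small experiments the discarded fraction may be substantial. Theorem \ref{thm:envelope}(ii) concerns average power under contiguity, while the comparison at every alternative is proved only in the Gaussian experiment. Finally, Theorem \ref{thm:two}(ii) concerns a single split, and it does not determine the exact cost of aggregating many splits.

\appendix

\section{Proofs for Section \ref{sec:mask}}

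\subsection*{Proof of Theorem \ref{thm:mask}}
Consider one fold, condition on the earlier transcript, and drop the index $j$. We may assume that the eigenvalue bounds hold, so that $\kappa\ge\sqrt c$. Put
\[
\psi^\circ=\psi-\mu,\qquad K(t)=\log Pe^{t'\psi^\circ},\qquad \Delta=\sqrt n(\bar\psi-\mu).
\]
Given $\lambda$, the accepted observations are independent draws from the law $P^\lambda$ with density $\exp\{\lambda'\psi^\circ/\sqrt n-K(\lambda/\sqrt n)\}$ relative to $P$. We have $|\psi^\circ|\le2\kappa$ and $P|\psi^\circ|^3=O(\kappa)$. Taylor expansion gives, uniformly over $|\lambda|\le2r$,
\begin{equation}\label{eq:cgf}
\begin{gathered}
nK(\lambda/\sqrt n)=\tfrac12\lambda'V\lambda+O(r^3\kappa/\sqrt n),\\
\sqrt n\,P^\lambda\psi^\circ=V\lambda+O(r^2\kappa/\sqrt n),\qquad dP^\lambda/dP=1+O(r\kappa/\sqrt n).
\end{gathered}
\end{equation}
By Chebyshev's inequality and $P^\lambda|\psi^\circ|^4=O(\kappa^2)$,
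\begin{equation}\label{eq:moments}
\Delta=V\lambda+O_P(1),\qquad \hat V-V=O_P(r\kappa/\sqrt n).
\end{equation}

Each mask is a function of the earlier transcript. The likelihood of the keys given $\T$ is therefore a product over folds. So the keys are conditionally independent, and each has conditional density proportional to
\[
1(|\lambda|\le r)\exp\{\lambda'\Delta-nK(\lambda/\sqrt n)\}.
\]
By \eqref{eq:cgf}, this law is within $o(1)$ in total variation of $N(V^{-1}\Delta,V^{-1})$ conditioned on the ball of radius $r$. Since $\lambda$ is uniform and $r\to\infty$, we have $r-|\lambda|\to_P\infty$. By \eqref{eq:moments}, also $r-|V^{-1}\Delta|\to_P\infty$. Conditioning on the ball thus changes the normal law by $o_P(1)$.

Now $\sqrt n(\hat\mu-\mu)=\Delta-\hat V\lambda$, and $\Delta$ and $\hat V$ are fixed given $\T$. The conditional law of this vector is therefore within $o_P(1)$ of
\[
N\big((V-\hat V)V^{-1}\Delta,\ \hat VV^{-1}\hat V\big).
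\]
By \eqref{eq:moments} the mean is $O_P(r^2\kappa/\sqrt n)=o_P(1)$ and the covariance is $\hat V+o_P(1)$. Standardize and add the errors over the $J$ folds. \qed

\subsection*{Proof of Theorem \ref{thm:features}}
For any $\gamma$, the triangle inequality bounds the standard deviation of $\chi$ by the sum of those of $\chi-\gamma'\psi$ and of the $\gamma_j'\psi_j$. By Cauchy--Schwarz, $P\chi^2$ is at most $m+Jn$ times \eqref{eq:var}. This is the lower bound. The choice $\gamma=0$ gives the upper bound. If every $\rho_j^2\to_P1$, take $\gamma_j$ equal to $n/(m+Jn)$ times the regression coefficient of $\chi$ on $\psi_j$. Then \eqref{eq:var} equals $(1+o_P(1))P\chi^2/(m+Jn)$. For $J=1$ this choice is the exact minimizer, and substitution gives the stated formula.

After multiplication by $n$, the quadratic \eqref{eq:var} has bounded coefficients and a Hessian bounded below. Its minimizer $\gamma$ is therefore $O_P(1)$, $\hat\gamma-\gamma=o_P(1)$, and $\hat\sigma/\sigma\to_P1$. It follows that
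\[
\hat\theta-\theta=\EM[\chi-\gamma'(\psi-\mu)]+\gamma'(\hat\mu-\mu)+o_P(n^{-1/2}).
\]
Given $\T$, the two leading terms are independent. The first is asymptotically normal by Lyapunov's theorem, because its summands have third absolute moment $O_P(\kappa)=o_P(\sqrt m)$. The second is asymptotically normal by Theorem \ref{thm:mask}. Their asymptotic variances add up to $\sigma^2$, which is of exact order $1/n$. A remainder that is negligible in probability is also conditionally negligible, by Markov's inequality. This proves \eqref{eq:guarantee}. \qed

\section{Proofs for Section \ref{sec:gauss}}

We use the following standard fact twice.

\begin{lemma}[Two Sign Changes]\label{lem:sign}
Let $\xi$ be normal with mean $\nu$ and a fixed positive variance. Let $f$ be bounded, nonpositive on an interval and nonnegative outside it. If $\Ep_\nu f(\xi)$ and its derivative in $\nu$ vanish at $\nu=0$, then $\Ep_\nu f(\xi)\ge0$ for all $\nu$.
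\end{lemma}

\begin{proof}
Under $\nu=0$, $f(\xi)$ is orthogonal to all affine functions of $\xi$. Suppose the interval has two distinct finite endpoints. The likelihood ratio of $\nu$ to $0$ is convex in $\xi$. After subtracting its chord through these endpoints, its product with $f$ is nonnegative, which gives the claim. In the other cases, $f$ times some nonzero affine function is nonnegative almost everywhere and has mean zero, so $f=0$ almost everywhere.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lossless}}
By increasing $\varphi$ we may assume that its size is $\alpha$. For a test $\varphi$, write
\[
\ell_\varphi(x,v)=\int\varphi(x+vt)\,d\Phi(t),\qquad \|\varphi\|_1=\Ep_0|\varphi(X)| .
\]
In Steps 1 and 2 all expectations are under $\eta=0$. Every directional hold-out satisfies
\begin{equation}\label{eq:contract}
\Ep|\ell_\varphi(R)-\ell_{\tilde\varphi}(R)|\le\|\varphi-\tilde\varphi\|_1 .
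\end{equation}

\emph{Step 1: Finitely many queries.} Let $\tilde\varphi$ be a test with bounded first and second derivatives, and let $h\in(0,1)$. Constants in this step depend on $\tilde\varphi$ and $d$. Given the answers so far, $X\sim N(x,\Sigma)$, starting from $(x,\Sigma)=(0,I_d)$. Let $\ell(x,\Sigma)$ be the mean of $\tilde\varphi$ under this law.

Suppose $\Sigma$ has two eigenvalues larger than $h$. In the plane spanned by two leading eigenvectors, choose measurably a unit vector $e$ orthogonal to $\nabla_x\ell(x,\Sigma)$. Query $e'\Sigma^{-1}(X-x)$ with noise variance $1/h-e'\Sigma^{-1}e>0$. The answer has variance $1/h$ and covariance $e$ with $X$. The new state is therefore
\[
x^+=x+\sqrt h\,e\zeta,\qquad \Sigma^+=\Sigma-hee',\qquad\zeta\sim N(0,1),
\]
and $\Sigma^+$ is positive definite. The trace falls by $h$, so there are at most $d/h$ such queries.

We have $\ell(x,\Sigma)=\Ep\,\ell(x+\sqrt h\,e\zeta,\Sigma^+)$. The values of $\ell$ thus form a martingale, and the bound on second derivatives gives
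\[
e'\nabla_x\ell(x,\Sigma^+)=e'\nabla_x\ell(x,\Sigma)+O(\sqrt h)=O(\sqrt h).
\]
By Taylor expansion each martingale increment is $O(h(1+\zeta^2))$. The total variance is $O(h^2\cdot d/h)=O(h)$.

At the end, all eigenvalues except possibly the largest are at most $h$. Reveal the coordinates of $X$ along the corresponding $d-1$ eigenvectors exactly. Since $\tilde\varphi$ is Lipschitz, this changes $\ell$ by $O(\sqrt h)$ in mean absolute value. The conditional law of $X$ is now $N(x,vv')$ with $|v|\le1$. We have constructed a directional hold-out with
\[
\Ep\big|\ell_{\tilde\varphi}(R)-\Ep\tilde\varphi(X)\big|=O(\sqrt h).
\]

\emph{Step 2: Passing to the limit.} Choose smooth tests $\varphi_k$ as in Step 1 with $\|\varphi_k-\varphi\|_1\to0$. Step 1 and \eqref{eq:contract} give hold-outs $R_k=(x_k,v_k)$ with $\Ep|\ell_\varphi(R_k)-\alpha|\to0$. They are tight, because $\Ep|x_k|^2\le d$ and $|v_k|\le1$. A subsequence converges in law to some $R$, which is a directional hold-out by the continuous mapping theorem. For fixed $l$, the function $\ell_{\varphi_l}$ is bounded and continuous. Along the subsequence,
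\[
\Ep|\ell_{\varphi_l}(R)-\alpha|=\lim_k\Ep|\ell_{\varphi_l}(R_k)-\alpha|\le\|\varphi_l-\varphi\|_1 .
\]
Applying \eqref{eq:contract} once more and letting $l\to\infty$ yields $\ell_\varphi(R)=\alpha$ almost surely. By absolute continuity, this also holds under every $\eta$.

\emph{Step 3: The test on each line.} Given $R$, the map $t\mapsto\varphi(x+vt)$ is a test of size $\alpha$ in the model \eqref{eq:exact}. If $\varphi$ rejects exactly outside a convex set, this test rejects exactly outside an interval. This proves the last claim of the theorem.

In general, $\int t\varphi(x+vt)\,d\Phi(t)$ lies between $-\Phi'(z_\alpha)$ and $\Phi'(z_\alpha)$, the values attained by the two one-sided tests. For an interval test of size $\alpha$, the corresponding integral is $\Phi'(b)-\Phi'(a)$. It moves continuously and strictly monotonically between these two values as $\Phi(a)$ runs over $[0,\alpha]$. Choose $[a,b]$ to match the integral, which is a measurable choice. Lemma \ref{lem:sign}, with $f(t)=1(t\notin[a,b])-\varphi(x+vt)$, shows that the interval test has at least the same conditional power for every value of $v'\eta$. Average over $R$ under $\eta$. \qed

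\subsection*{Proof of Theorem \ref{thm:two}}
Write $z=z_\alpha\ge0$. We first solve the problem on a line.

\begin{lemma}[Learning a Sign]\label{lem:line}
Let $T_1\sim N(\nu,1)$ and $T_2\sim N(k\nu,1)$ be independent, with $k\ge1$. Let $\Phi(b)-\Phi(a)=1-\alpha$. There is $c\in[-\infty,\infty]$ such that
\[
\Pr_\nu\{\sign(T_1-c)\,T_2>z\}\ge\Pr_\nu(T_1\notin[a,b])\qquad\text{for all }\nu .
\]
\end{lemma}

\begin{proof}
The left side is $\Phi(\nu-c)\Phi(k\nu-z)+\Phi(c-\nu)\Phi(-k\nu-z)$. Both sides equal $\alpha$ at $\nu=0$. Their derivatives agree there if we choose $c$ so that
\[
k\{1-2\Phi(c)\}\Phi'(z)=\Phi'(b)-\Phi'(a).
\]
The solution is infinite only when $k=1$ and the interval is a half-line, and then the two sides are equal. Assume that $c$ is finite.

Let $\xi=(T_1+kT_2)/(1+k^2)$ and $\zeta=(kT_1-T_2)/(1+k^2)$. These are independent normal variables with means $\nu$ and $0$, and $T_1=\xi+k\zeta$, $T_2=k\xi-\zeta$. Let $F$ be the distribution function of $\zeta$. Given $\xi=t$, the sign test rejects when
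\[
(c-t)/k<\zeta<kt-z\qquad\text{or}\qquad kt+z<\zeta<(c-t)/k .
\]
The first range is nonempty only for $t>t_+$ and the second only for $t<t_-$, where $t_\pm=(c\pm kz)/(1+k^2)$. Note that $t_-\le t_+$.

Let $f(t)$ be the conditional rejection probability of the sign test minus that of the interval test. Then $f\le0$ on $[t_-,t_+]$. For $t>t_+$,
\[
f(t)=F\Big(\frac{b-t}{k}\Big)-F(z-kt)-F\Big(\frac{c-t}{k}\Big)-F\Big(\frac{a-t}{k}\Big).
\]
Suppose $f(t_0)>0$ for some $t_0>t_+$. At $t_0$, each subtracted term has a smaller argument than the first term. As $t$ increases, these arguments fall at least as fast as the first one, because $k\ge1$. Since $F$ is increasing and log-concave, the ratio of each subtracted term to the first is nonincreasing on $[t_0,\infty)$. This remains true if $a$ or $b$ is infinite. Hence $f>0$ on $[t_0,\infty)$. By reflection, if $f(t_0)>0$ for some $t_0<t_-$, then $f>0$ on $(-\infty,t_0]$. So $\{f\le0\}$ is an interval, and Lemma \ref{lem:sign} applies.
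\end{proof}

\emph{Part (i).} The learner applies the hold-out of Theorem \ref{thm:lossless} to $X_A$ and keeps both $R$ and $T$. Suppose $v\ne0$. Given $R$, the variables $T$ and $v'X_M/|v|$ satisfy the conditions of Lemma \ref{lem:line} with $\nu=v'\eta$ and $k=1/|v|$. The learner outputs
\[
u=\sign(T-c)\,v/|v| .
\]
Given $R$, the split test then has at least the power of the directional test. If $v=0$, the conditional power of the directional test is $\alpha$. The learner then outputs a fixed unit vector with a fair random sign. This suffices, because $\Phi(t-z)+\Phi(-t-z)$ is minimized at $t=0$ when $z\ge0$. Average over $R$.

\emph{Part (ii).} Take dimension $d+1$, with basis $e_0,\dots,e_d$ and $d$ large. Put $t=\sqrt{2\log d}$ and $\alpha_d=d\,\Phi(-t)\to0$. The alternatives are
\[
\nu_0e_0\quad\text{and}\quad\nu_1e_1,\dots,\nu_1e_d,\qquad \nu_0=z_{\alpha-\alpha_d}+\Phi^{-1}(\beta),\quad\nu_1=t+\Phi^{-1}(\beta).
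\]
The test that rejects when $X_0>z_{\alpha-\alpha_d}$ or $\max_{i\ge1}X_i>t$ has level $\alpha$ and power at least $\beta$ at each of them.

Consider a split test with the same power. We may assume $f_M\le2$. Its power at $\nu_0e_0$ is at most $\Phi(\sqrt{f_M}\,\nu_0-z)$, so $f_M\ge1-\varepsilon/2$ for large $d$. Suppose that $f_A\le1-\varepsilon/2$, and fix $q>1$ with $1/q>1-\varepsilon/2$. Let $\Lambda_i$ be the likelihood ratio of $\nu_1e_i$ to $0$ in the auxiliary sample. Since $\sum_iu_i^2\le1$,
\[
\frac1d\sum_{i=1}^d\Ep_{\nu_1e_i}u_i^2\le\frac1d\,\Ep_0\max_i\Lambda_i\le\frac1d\,(d\,\Ep_0\Lambda_1^q)^{1/q}=d^{-(q-1)/q}\,e^{(q-1)f_A\nu_1^2/2}.
\]
As $\nu_1^2=(2+o(1))\log d$, the right side is at most a fixed negative power of $d$. The power at $\nu_1e_i$ is at most $\alpha+\nu_1\Ep_{\nu_1e_i}|u_i|$. Its average over $i$ is therefore at most $\alpha+o(1)$, uniformly over learners. This is less than $\beta$ for large $d$, a contradiction. Hence $f_A+f_M\ge2-\varepsilon$. \qed

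\section{Proofs for Section \ref{sec:envelope}}

\subsection*{Proof of Theorem \ref{thm:envelope}(i)}
Since $\Ep[\tilde Y\mid Z]=s_0(Z)$,
\[
\mu_j=\Cov(S_j,s_0)+(PS_j-\bar S_j)(P\tilde Y-\bar Y_j)=\Cov(S_j,s_0)+O_P(N^{-3/4}).
\]
By Theorem \ref{thm:mask}, the law of $X$ given $\T$ is within $o_P(1)$ in total variation of $N(\eta,I_J)$, where $\eta_j=\sqrt n\,\hat V_j^{-1/2}\Cov(S_j,s_0)$. Applying the hold-out cannot increase this distance. So the joint law of $(\T,R,T)$ is within $o(1)$ of one under which \eqref{eq:exact} holds given $(\T,R)$. The expected total variation distance between the two conditional laws of $T$ is at most twice the distance between the joint laws. Finally, $v'\eta=\sqrt n\Cov(S,s_0)$. \qed

\subsection*{Proof of Theorem \ref{thm:envelope}(ii)}
We prove the claim with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/2$. Expectations are under $P_0$ unless stated otherwise, and $\|\cdot\|$ is the $L^2(P_0)$ norm. Constants $C$ may depend on $\alpha$, $\varepsilon$ and the bounds in the model, but not on $J$ or $N$. We may assume that $\delta\ge1/N$ and $|g_s|\le1/2$. We append to $Z$ an artificial fair coin, independent of everything else, which does not change $\pi$.

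The learner takes $B(Z)=\Ep_0[Y\mid D=0,Z]+(1-p(Z))\tau$. Since $HD=1+(1-p(Z))H$, this gives $\tilde Y-\tau=HU$. Let $\mathcal G$ be the linear space of functions $f(Z)HU$ with $\Ep f=0$. It contains every $g_s$.

\emph{Step 1: A nearly optimal test with bounded total influence.} Let $\bar g_i\in\mathcal G$ be the posterior mean of $g_s$ given $i$ observations, so that $L_{i+1}=L_i\{1+\bar g_i(W_{i+1})\}$. Let $\bar L=2(1+1/\alpha)$. By Taylor's theorem,
\[
\Ep e^{-L_{i+1}}-\Ep e^{-L_i}\ge\tfrac12e^{-2\bar L}\,\Ep\big[L_i^2\|\bar g_i\|^2\,1(L_i\le\bar L)\big].
\]
The left sides sum to at most one. So there is an integer $N'\in[(1-2\varepsilon)N,(1-\varepsilon)N]$ with
\begin{equation}\label{eq:pigeon}
\Ep\big[L_{N'-1}^2\|\bar g_{N'-1}\|^2\,1(L_{N'-1}\le\bar L)\big]\le C/N .
\end{equation}

Let $q$ be a translate of a fixed smooth nondecreasing function, equal to $0$ below a point $t$ and to $1$ above $t+\varepsilon$. Choose $t$ so that $\varphi:=q(L_{N'})$ has size $\alpha$. By Markov's inequality, $t\le1/\alpha$. For any other test $\tilde\varphi$ of size $\alpha$ based on $N'$ observations,
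\[
\Ep L_{N'}(\tilde\varphi-\varphi)=\Ep(L_{N'}-t)(\tilde\varphi-\varphi)\le\varepsilon .
\]
So the average power of $\varphi$ is at least $\pi(N')-\varepsilon$.

Let the subscript $-i$ denote omission of observation $i$. Expanding $q$ gives
\begin{equation}\label{eq:loo}
\varphi=q(L_{-i})+G_{-i}(W_i)+e_i,\qquad G_{-i}:=q'(L_{-i})L_{-i}\,\bar g_{-i}\in\mathcal G .
\end{equation}
Both $G_{-i}$ and $e_i$ vanish when $L_{-i}>\bar L$, and $|e_i|\le CL_{-i}^2\bar g_{-i}(W_i)^2$. By \eqref{eq:pigeon} and $|\bar g_{-i}|\le C\delta$,
\begin{equation}\label{eq:infl}
\Ep\|G_{-i}\|^2\le C/N,\qquad \Ep e_i^2\le C\delta^2/N .
\end{equation}
Let $\varphi=\sum_I\varphi_I$ be the orthogonal Hoeffding decomposition over subsets $I$ of $\{1,\dots,N'\}$. Then
\begin{equation}\label{eq:total}
\sum_I|I|\,\Ep\varphi_I^2=\sum_i\Ep\Var(\varphi\mid W_{-i})\le C .
\end{equation}

\emph{Step 2: Undoing the masks.} Divide $\{1,\dots,N'\}$ into consecutive blocks $I_1,\dots,I_J$ whose sizes differ by at most one. For the analysis, thin accepted fold $j$ a second time, keeping each observation with probability
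\[
\exp\{(-\lambda_j\psi_j(W)-r\kappa)/\sqrt n\}.
\]
This cancels the tilt. Assign the first $|I_j|$ survivors to the indices in $I_j$, and call them block $j$. If there are too few, complete the block with fresh draws from the true law. The tuning below has $r\kappa/\sqrt n\to0$, so we can choose $n=(1+o(1))N'/J$ such that a shortage has probability $o(1)$ under every law. For large $N$ the algorithm then uses at most $N$ observations.

Given everything that happened in earlier folds, block $j$ is an i.i.d.\ sample from the true law. The blocks together are therefore an i.i.d.\ sample of size $N'$. From now on, $W_1,\dots,W_{N'}$ denotes this sample and $\varphi$ is evaluated on it.

\emph{Step 3: The learner.} Let $\T_j$ be the transcript after fold $j$. For $i\in I_j$, define the function
\[
h_j:=\Ep[G_{-i}\mid\T_{j-1}]=f_j(Z)HU .
\]
By symmetry it does not depend on the choice of $i$. By Step 2 it does not depend on masks chosen from fold $j$ onward, so the definition is not circular. We have $P_0f_j=0$, $|f_j|\le C\delta$ and $\Ep\|h_j\|^2\le C/N$.

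If $N\|h_j\|^2\ge\delta$, the learner submits $S_j=f_j/\|h_j\|$. Otherwise it submits the centered coin, scaled so that $\|S_jHU\|=1$. In both cases $\Var S_j\le C$ and the mask is bounded by $\kappa=C\sqrt{\delta N}$. Take $r=\delta^{-1/8}$, so that $r^3\kappa/\sqrt n\to0$. Under $P_0$, and uniformly under the $P_s$, we have $\bar S_j\to_P0$ and $\bar Y_j-\tau\to_P0$. Hence
\begin{equation}\label{eq:close}
\|\psi_j-S_jHU\|\to_P0,\qquad V_j\to_P1 ,
\end{equation}
and the conditions of part (i) hold.

\emph{Step 4: The transcript says almost nothing about $\varphi$.} Let $M_j=\Ep[\varphi\mid\T_j]$, so that $M_0=\alpha$. We show that
\begin{equation}\label{eq:flat}
\limsup_N\Ep|M_J-\alpha|\le C/\sqrt J .
\end{equation}
Given $\T_{j-1}$, everything generated in fold $j$ is independent of the earlier blocks. Later blocks are independent of everything up to and including fold $j$. Thus $M_j=\Ep[F_j\mid\T_j]$, where $F_j=\Ep[\varphi\mid\T_{j-1},\text{block }j]$.

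Components $\varphi_I$ that involve a later block contribute nothing to $F_j$. Sorting the others by the size of $I\cap I_j$ gives
\[
F_j=M_{j-1}+\sum_{i\in I_j}h_j^*(W_i)+Q_j .
\]
Here $h_j^*(W_i)=\Ep[\varphi\mid\T_{j-1},W_i]-M_{j-1}$. The term $Q_j$ is the conditional expectation, given $\T_{j-1}$ and block $j$, of the sum of those $\varphi_I$ whose two largest indices both lie in $I_j$.

We first bound the nonlinear terms. By symmetry, $\Ep\varphi_I^2$ depends only on $|I|$. For a uniformly random set of $k\ge2$ indices, the gap between the two largest has the same law as the smallest index. So the two largest lie in the same block with probability at most $k/J$. By Jensen's inequality and \eqref{eq:total}, $\sum_j\Ep Q_j^2\le C/J$. The variables $\Ep[Q_j\mid\T_j]$ are martingale differences, so their sum has second moment at most $C/J$.

It remains to show that each linear term has conditional mean $o_P(1)$ given $\T_j$. By \eqref{eq:loo},
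\[
(h_j^*-h_j)(W_i)=\Ep\big[e_i-\Ep(e_i\mid W_{-i})\bigm|\T_{j-1},W_i\big].
\]
Given $\T_{j-1}$, these differences are independent and centered. By \eqref{eq:infl}, their sum over $I_j$ has second moment at most $C\delta^2$. So we may replace $h_j^*$ by $h_j$. On the event $N\|h_j\|^2<\delta$, the sum of the $h_j(W_i)$ has conditional second moment at most $\delta$. Off that event it equals $\sqrt{|I_j|}\,\|h_j\|\,\xi_j$, where the factor in front of $\xi_j$ is $O_P(1)$ and known at $\T_{j-1}$, and
\[
\xi_j=|I_j|^{-1/2}\sum_{i\in I_j}(S_jHU)(W_i),\qquad \Ep\xi_j^2=1 .
\]

We claim that $\xi_j=X_j+o_P(1)$. Use the notation of the proof of Theorem \ref{thm:mask}, and condition on the mask and the key. The sum of $\psi^\circ$ over the survivors of the second thinning has mean zero. So the sum over the observations removed by that thinning has mean $nP^\lambda\psi^\circ=\sqrt n\{V\lambda+o(1)\}$. Its variance is $o(n)$, because each removal probability is at most $2r\kappa/\sqrt n$. The sum over the survivors, divided by $\sqrt n$, therefore equals
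\[
\Delta-V\lambda+o_P(1)=\sqrt n(\hat\mu_j-\mu_j)+o_P(1),
\]
by \eqref{eq:moments}. The survivors and the block differ by $o_P(n)$ observations, which are i.i.d.\ given their number. They contribute $o_P(\sqrt n)$ to the sum. The claim now follows from \eqref{eq:close} and $\sqrt n\mu_j=o_P(1)$.

By the proof of part (i), $X_j$ is asymptotically standard normal given $\T_j$. Together with the claim and $\Ep\xi_j^2=1$, truncation gives $\Ep[\xi_j\mid\T_j]\to_P0$. Thus $M_J-\alpha=\sum_j\Ep[Q_j\mid\T_j]+o_P(1)$. Since $|M_J-\alpha|\le1$, this proves \eqref{eq:flat}.

\emph{Step 5: Reduction to the Gaussian experiment.} Given $\T$, the vector $X$ determines the keys whenever all $\hat V_j>0$, which has probability approaching one. Let $\bar\varphi_\T(X)$ be the average of $\varphi\cdot1(\text{no shortage})$ over the coins used in the second thinning. It is a function of $(\T,X)$ that does not depend on the true law. By Steps 1 and 2, its average power is at least $\pi(N')-\varepsilon-o(1)$.

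Under $P_0$, the law of $X$ given $\T$ is within $o_P(1)$ of $N(0,I_J)$ in total variation. So the size of $\bar\varphi_\T$ in the Gaussian experiment is $M_J+o_P(1)$. Mixing a test with the constant $0$ or $1$ brings its size to $\alpha$, and moves it in $\|\cdot\|_1$ by exactly the error in size. Fix a countable $\|\cdot\|_1$-dense list of size-$\alpha$ tests on $\mathbb R^J$. Let $\varphi^*_\T$ be the first one within $1/N$ of the corrected test. By \eqref{eq:flat}, the variable $\Xi=|\varphi^*_\T(X)-\bar\varphi_\T(X)|$ satisfies $\limsup_N\Ep\Xi\le C/\sqrt J$.

Up to an event of probability $o(1)$ under every law, $\Xi$ depends on at most $N$ observations and on independent randomization. For every $K>0$, therefore,
\[
\int\Ep_s\Xi\,d\Pi(s)\le K\,\Ep\Xi+\Ep[L_N1(L_N>K)]+o(1).
\]
By (M3), we can choose $K$ and then $J$ so that the right side is at most $\varepsilon+o(1)$. The average power of $\varphi^*_\T(X)$ is then at least $\pi(N')-2\varepsilon-o(1)$.

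The learner selects the directional test that Theorem \ref{thm:lossless} assigns to $\varphi^*_\T$. This choice is measurable because the list is countable. The selected test dominates $\varphi^*_\T$ under $N(\eta,I_J)$ for every $\eta$. Under $P_s$, uniformly in $s$, the law of $X$ given $\T$ is within $o_P(1)$ of such a law in total variation. The average power of Algorithm \ref{alg:test} is therefore at least $\pi(N')-2\varepsilon-o(1)$. Since $\pi$ is nondecreasing and $N'\ge(1-2\varepsilon)N$, the proof is complete. \qed

\end{document}
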